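\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Critical Miss Penalty for Role Assignment in 3D Reach-Avoid Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agasti, Reddy and Bhikkaji assign pursuers to evaders around a point target by a linear program that rewards capture distance and charges a penalty for each missed evader. This article determines the critical penalty, above which the program captures as many evaders as possible. If the evaders have a common speed and start within distance $R$ of the target, and all evader-to-pursuer speed ratios are at most $\alpha<1$, the penalty $R(1+3\alpha)/(1-\alpha^2)$ suffices for any number of players, and no smaller constant does. For $n$ pursuers and $n$ evaders of equal speed, placed independently and uniformly in a ball centered at the target, the critical penalty has order $n^{3/8}$. Given that the pursuers win, the Value of this game has order $n^{7/8}$. Both limit laws are found explicitly. In the same random model, the number of evaders lost under smaller penalties is estimated.
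\end{abstract}

\section{Introduction}
In a multiplayer reach-avoid differential game, a team of pursuers protects a target from a team of evaders. The pursuers have two aims. They want to stop as many evaders as they can, and they want to stop them far from the target. In the language of Isaacs \cite{isaacs}, the first aim belongs to the Game of Kind and the second to the Game of Degree.

Such games are usually treated by solving small subgames and then assigning roles. Chen et al.\ \cite{chen} and Yan et al.\ \cite{yan} use matchings to obtain many captures. Garcia et al.\ \cite{garcia21} optimize a sum of capture distances over assignments, and Vijay \cite{vijay} adds geometric weights to the matching through a minimum-cost maximum flow. For a point target in 3D space, Agasti, Reddy and Bhikkaji \cite{arb}, building on \cite{garcia20}, combine both aims in one assignment problem of Shapley--Shubik type \cite{shapley}. A successful pair earns its capture distance, and any other pair pays a penalty $L$. They prove that the number of captures is maximal when $L$ exceeds a quantity $L^\star$, which is a sum of one distance per evader. They describe this bound as conservative, and their Example 4 shows that a small penalty can fail.

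We ask for the penalty that is actually needed. Its meaning does not depend on the algorithm: it is the total capture distance that the pursuers gain by conceding one more evader than they must. It thus measures the conflict between their two aims.

\subsubsection*{Contributions}
We work in the model of \cite{arb}, in which roles are one-to-one and fixed at the start.
\begin{enumerate}
\item Theorem \ref{thm:upper} bounds the critical penalty independently of the number of players when all speed ratios are at most $\alpha<1$. For $m$ evaders of a common speed within distance $R$ of the target, the bound is $R(1+3\alpha)/(1-\alpha^2)$. Theorem \ref{thm:sharp} shows that this constant is optimal, and that the worst case is $(m-1)R$ when all players have the same speed.
\item Theorem \ref{thm:main}, the main result, concerns two teams of $n$ equally fast players placed independently and uniformly in a ball centered at the target. The critical penalty divided by $n^{3/8}$, and the best total capture distance with the fewest misses divided by $n^{7/8}$, converge to explicit functionals of a Brownian bridge. Conditionally on a pursuer win, the same holds with a Brownian excursion, and the second quantity is the Value of the game.
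\item Theorem \ref{thm:sub} treats smaller penalties in this random model, with the radius scaled to one. For $1\le L\le n^{1/3-\eps}$ the program misses $(n^3/L)^{1/4}$ evaders, up to logarithmic factors. For $n^{1/3+\eps}\le L=o(n^{3/8})$ it misses $(9/625+o(1))n^2/L^4$ evaders.
\end{enumerate}

\subsubsection*{Novelty and Differences with Existing Literature}
\begin{enumerate}
\item To our knowledge, $L^\star$ is the only earlier bound on this penalty. In the random model it is asymptotic to $3n/4$, and so it exceeds the critical penalty by a factor of order $n^{5/8}$.
\item A penalty for unmatched mass is the Lagrange multiplier of partial optimal transport \cite{cm}. That interpretation, and the concavity behind Lemma \ref{lem:concave}, are standard. What is new is the size of the multiplier at the last capture.
\item Classical random matching \cite{akt,ast} uses powers of the distance as costs. The equal-speed payoff does not converge as two players approach each other, but depends on their relative direction. As a result, a vanishing fraction of unusually close pairs carries almost all of the Value.
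\item Encoding a matching on a line by a random walk, and passing to a Brownian bridge, is a known method; see, for example, \cite{cs}. Here the walk acts as a capacity constraint on a three-dimensional problem. The critical penalty is a one-step difference at the boundary of the feasible range, so the asymptotics of the optimum bound it only from below. The matching upper bound needs a separate covering argument.
\end{enumerate}

\subsubsection*{Organization}
Section \ref{sec:prelim} defines the critical penalty. Section \ref{sec:worst} finds its worst case, and Section \ref{sec:random} studies random teams. Section \ref{sec:num} evaluates the formulas, and Section \ref{sec:conc} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
The target is the origin of $\mathbb R^3$, and $|\cdot|$ is the Euclidean norm. Evader $E_i$, $1\le i\le m$, starts at $x_i\neq0$ and has speed $U_i$. Pursuer $P_j$, $1\le j\le n$, starts at $y_j$ and has speed $V_j$. We assume $n\ge m$ and put $\alpha_{ij}=U_i/V_j$. The players have simple motion, and capture means coincidence of positions.

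Call $ij$ a \emph{capture pair} if $\alpha_{ij}\le1$ and $|x_i|>\alpha_{ij}|y_j|$. The Value of its 1 versus 1 game is the distance from the target to the set of points that the evader can reach no later than the pursuer. It equals
\begin{equation}\label{eq:v}
v_{ij}=\frac{|x_i|^2-\alpha_{ij}^2|y_j|^2}{|x_i-\alpha_{ij}^2y_j|+\alpha_{ij}|x_i-y_j|}\in(0,|x_i|].
\end{equation}
For $\alpha_{ij}<1$ this is the expression $(|x_i-\alpha_{ij}^2y_j|-\alpha_{ij}|x_i-y_j|)/(1-\alpha_{ij}^2)$ of \cite[Theorem 1]{arb}, with its numerator rationalized. For $\alpha_{ij}=1$ it is the distance to the bisecting plane \cite{garcia20}.

An \emph{assignment} gives the evaders distinct pursuers. The linear program of \cite{arb} maximizes the total payoff, where a capture pair earns $v_{ij}$ and any other pair earns $-L<0$. The evader in a pair of the second kind is \emph{missed}. An \emph{optimal assignment} is an integral optimum of the program. By \cite[Theorem 3]{arb}, it has the fewest possible misses if $L>L^\star:=\sum_i\max_jv_{ij}$. Here the maximum runs over capture pairs and is zero if there are none.

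\subsubsection*{Problem formulation and solution approach}
A \emph{matching} $M$ is a set of capture pairs with no player in common. Its payoff is $v(M)=\sum_{ij\in M}v_{ij}$, and it misses $m-|M|$ evaders. Let $D$ be the least number of misses of a matching. For integers $k\ge0$ put
\[
F(k)=\max\{v(M): M \text{ misses at most } D+k \text{ evaders}\}.
\]
By \cite[Theorems 4 and 5]{arb}, the pursuer winning region is $\mathsf R_P=\{D=0\}$, and the Value of the game there is $F(0)$.

\begin{definition}
The \emph{critical penalty} is $L_c=F(1)-F(0)$.
\end{definition}

We want to know how large $L_c$ can be, how large it typically is, and how many evaders are missed when $L<L_c$. The following lemma reduces these questions to the study of $F$.

\begin{lemma}\label{lem:concave}
The function $F$ is nondecreasing and concave. The capture pairs of an optimal assignment maximize $v(M)-L(m-|M|)$ over all matchings. If the assignment has $D+k$ misses, then $k$ maximizes $F(k)-Lk$. In particular, $k=0$ when $L>L_c$, and $k\ge1$ when $L<L_c$.
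\end{lemma}
\begin{proof}
Take best matchings of sizes $q-1$ and $q+1$. Their symmetric difference has a path component with one more edge from the larger matching. Exchanging the edges of this path gives two matchings of size $q$ with the same total payoff. Hence the best payoff is concave in the size, and its running maximum $F$ is concave too.

Every matching $M$ extends to an assignment of payoff at least $v(M)-L(m-|M|)$. The payoff of an assignment equals this expression for its own set of capture pairs. The remaining statements follow.
\end{proof}

\section{Worst-Case Penalty}\label{sec:worst}
In this section all evaders start within distance $R$ of the target.

\begin{theorem}[Faster pursuers]\label{thm:upper}
Suppose that $\alpha_{ij}\le\alpha<1$ for all $i,j$, and that the evader speeds lie in $[U,\kappa U]$. For all $n\ge m$,
\begin{equation}\label{eq:upper}
L_c<R\Big(\frac{2\kappa}{1-\alpha}-\frac1{1+\alpha}\Big).
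\end{equation}
For $\kappa=1$ the right side is $R(1+3\alpha)/(1-\alpha^2)$.
\end{theorem}
\begin{proof}
Put $T_i=|x_i|/U_i\le R/U$ and $S_j=|y_j|/V_j$. The capture pairs are those with $S_j<T_i$. By the triangle inequality, the denominator in \eqref{eq:v} lies between $1-\alpha_{ij}$ and $1+\alpha_{ij}$ times $|x_i|+\alpha_{ij}|y_j|$. Therefore
\begin{equation}\label{eq:margin}
\frac{U(T_i-S_j)}{1+\alpha}\le v_{ij}\le\frac{\kappa U(T_i-S_j)}{1-\alpha}.
\end{equation}

We may assume $L_c>0$. Then $F(1)$ is attained by a matching $M$ with exactly $D+1$ misses. Take a shortest augmenting path for $M$, and relabel it as
\[
E_0,P_1,E_1,\dots,P_t,E_t,P_{t+1},
\]
where $M$ pairs $E_l$ with $P_l$ for $1\le l\le t$. We have $S_{l+1}<T_l$ for $0\le l\le t$. Also $T_l\le S_{l+2}$ for $l<t$, since otherwise the path could be shortened. Thus the intervals $[S_{l+1},T_l)$ are disjoint subsets of $[0,R/U)$, and
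\[
\Sigma:=\sum_{l=1}^t(T_l-S_{l+1})\le \frac RU,\qquad
\sum_{l=1}^t(T_l-S_l)=\Sigma+S_{t+1}-S_1<\Sigma+\frac RU .
\]
Augmenting gives a matching with $D$ misses. By \eqref{eq:margin},
\[
F(1)-F(0)<\frac{\kappa(U\Sigma+R)}{1-\alpha}-\frac{U\Sigma}{1+\alpha}.
\]
The right side increases with $\Sigma$, which proves \eqref{eq:upper}.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let all speed ratios equal $\alpha$. If $\alpha<1$, the supremum of $L_c$ over all team sizes and positions is $R(1+3\alpha)/(1-\alpha^2)$. If $\alpha=1$, the supremum over positions with $n=m$ is $(m-1)R$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and from $v_{ij}\le R$. For the lower bounds, let $n=m$, choose $R\ge a_1>\dots>a_{m+1}>0$ and a unit vector $u$, and put
\[
x_l=(-1)^la_lu,\qquad y_l=(-1)^{l-1}\frac{a_{l+1}}{\alpha}u .
\]
Then $ij$ is a capture pair exactly when $i\le j$. The only matching without misses pairs $E_l$ with $P_l$. These two players are on opposite sides of the target, so \eqref{eq:v} gives $v_{ll}=(a_l-a_{l+1})/(1+\alpha)$. Hence
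\[
F(0)=\frac{a_1-a_{m+1}}{1+\alpha},\qquad F(1)\ge\sum_{l<m}v_{l,l+1}.
\]

For $\alpha<1$, take $a_1=R$, $a_2=\theta R$ and $a_{l+2}=\alpha a_l$, where $\alpha<\theta<1$. Then $y_{l+1}=x_l$ and $v_{l,l+1}=a_l$. Letting $m\to\infty$ and then $\theta\to1$ gives the lower bound $2R/(1-\alpha)-R/(1+\alpha)$. Coincident starting positions can be avoided by moving each pursuer slightly outward, which does not change the set of capture pairs.

For $\alpha=1$, we have $v_{l,l+1}=(a_l+a_{l+2})/2$. Letting every $a_l$ tend to $R$ gives the lower bound $(m-1)R$.
\end{proof}

Thus the linear growth of $L^\star$ is needed in the worst case at equal speeds. We next show that typical positions behave quite differently.

\section{Evenly Matched Random Teams}\label{sec:random}
\begin{assumption}\label{as:random}
We have $n=m$, all players have the same speed, and the $2n$ starting positions are independent and uniform in the unit ball centered at the target.
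\end{assumption}
This assumption holds throughout the section. A ball of radius $R$ multiplies $F$ and $L_c$ by $R$. We treat two cases together. In the \emph{free case}, $\PP$ is the law in Assumption \ref{as:random}. In the \emph{winning case}, $\PP$ is that law conditioned on $\mathsf R_P$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is large.

The \emph{radius} of a player is its distance from the target. Put $\delta=1/\lceil n^{1/4}\rceil$ and divide $[0,1)$ into \emph{shells} $I=[r_I,r_I+\delta)$. We discard the null event that two radii coincide or that a radius is an endpoint of a shell.

\subsection{Radial Slack}
For a capture pair $p=ij$, put $J_p=[|y_j|,|x_i|)$ and $d_p=|x_i-y_j|$. We say that $p$ \emph{straddles} $r$ if $r\in J_p$. At equal speeds, \eqref{eq:v} reads $v_p=\int_{J_p}r\,dr/d_p$. Consequently
\begin{equation}\label{eq:energy}
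v(M)=\sum_Iv_I(M),\qquad v_I(M):=\int_I r\sum_{p\in M:\ r\in J_p}\frac1{d_p}\,dr .
\end{equation}
The \emph{load} $\ell_M(r)$ is the number of pairs of $M$ that straddle $r$. Define
\[
b(r)=\#\{j:|y_j|\le r\}-\#\{i:|x_i|\le r\},\qquad s(r)=b(r)-\min b .
\]
We call $s$ the \emph{slack}, and write $s_I=s(r_I)$.

\begin{lemma}\label{lem:load}
We have $D=-\min b$. A matching with $K$ misses has $\ell_M\le b+K$, and
\[
F(k)=\max\{v(M):\ \ell_M(r)\le s(r)+k\text{ for all }r\}.
\]
\end{lemma}
\begin{proof}
An evader can be captured exactly by the pursuers of smaller radius. The deficiency form of Hall's theorem therefore gives $D=\max(-b)$. Deleting the players of $M$ replaces $b$ by $b-\ell_M$. Hence the least number of misses among matchings containing $M$ is $\max(\ell_M-b)$. Both remaining claims follow, because adding a capture pair increases the payoff.
\end{proof}

In the free case let $\xi=B-\min B$, where $B$ is a standard Brownian bridge on $[0,1]$. In the winning case let $\xi$ be a standard Brownian excursion.

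\begin{lemma}\label{lem:slack}
The event $\mathsf R_P$ has probability $1/(n+1)$ in the free case. In both cases, $s(t^{1/3})/\sqrt{2n}$ converges in law to $\xi(t)$, uniformly on $[0,1]$, and
\begin{equation}\label{eq:tail}
\PP(s(r)<h)\le\frac{Ch^2}{nr^3(1-r)}\qquad(0<r<1,\ h\ge1).
\end{equation}
\end{lemma}
\begin{proof}
List the players by increasing radius, and record $+1$ for a pursuer and $-1$ for an evader. The partial sums $W_0,\dots,W_{2n}$ form a uniform simple random walk bridge, conditioned to be nonnegative in the winning case. In both cases $W$ is independent of the sorted radii, and $b(r)=W_\tau$ with $\tau\sim\mathrm{Bin}(2n,r^3)$. After division by $\sqrt{2n}$, a uniform bridge converges to $B$ \cite{bill}, and a uniform nonnegative bridge converges to the excursion \cite{kaigh}. The Glivenko--Cantelli theorem supplies the time change $t=r^3$.

In the free case, reflection gives, for integers $1\le h\le n$,
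\[
\PP(D\ge h)=\binom{2n}{n+h}\Big/\binom{2n}{n}=\prod_{l=1}^h\Big(1-\frac h{n+l}\Big)\ge1-\frac{h^2}n .
\]
Taking $h=1$ gives $\PP(\mathsf R_P)=1/(n+1)$. A cyclic shift of the steps shows that $W_t-\min W$ has the law of $D$ for every $t$. This proves \eqref{eq:tail} in the free case.

By the ballot theorem, at most $C(j+1)2^t(t+1)^{-3/2}$ nonnegative paths of $t$ steps go from $0$ to $j$. There are at least $c4^nn^{-3/2}$ nonnegative bridges. So, in the winning case,
\[
\PP(W_t<h)\le C\min(1,z^{3/2})\le Cz,\qquad z=\frac{h^2}{1+\min(t,2n-t)} .
\]
Now use $\EE(\tau+1)^{-1}\le(2nr^3)^{-1}$ and $\EE(2n-\tau+1)^{-1}\le(2n(1-r^3))^{-1}$.
\end{proof}

\subsection{Close Pairs}
By \eqref{eq:energy} and Lemma \ref{lem:load}, the slack at radius $r$ is best spent on the closest pairs that straddle $r$. Let $N(r,u)$ be the number of all capture pairs that straddle $r$ and have $d_p\le u$. Let $N'(r,u)$ count those among them for which a third player is within distance $2u$ of the pursuer. Call a pair \emph{tiny} if $d_p\le n^{-1/2}$.

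Let $\bar N(r,u)$ be the mean of $N(r,u)$ in the free case. The part of a ball of radius $r$ that lies outside its translate by $z$ has volume at most $\pi r^2|z|$. For $|z|\le2r$ this volume equals $\pi r^2|z|-\pi|z|^3/12$. Since $\int_{|z|\le u}|z|\,dz=\pi u^4$ and the density of a position is $3/(4\pi)$, we obtain, with $A(r)=(3nr/4)^2$,
\begin{equation}\label{eq:mean}
\bar N(r,u)\le A(r)u^4,\qquad
\bar N(r,u)\ge\Big(1-\frac{u^2}{r^2}\Big)A(r)u^4\quad\text{if }u\le r\le1-u .
\end{equation}

\begin{definition}
A configuration is \emph{regular} if the following hold for all $r\in[0,1]$, all $u\le n^{-1/3}$ and all shells $I$.
\begin{enumerate}
\item[(R1)] In each team, the number of radii at most $r$ is within $\frac12\sqrt n\log n$ of $nr^3$. On the closure of $I$, we have $|s-s_I|\le\omega:=n^{3/8}\log n$.
\item[(R2)] $|N(r,u)-\bar N(r,u)|\le\bar N(r,u)/\log n+\log^6n$.
\item[(R3)] $N'(r,u)\le(nu^3\bar N(r,u)+1)\log^7n$.
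\item[(R4)] At most $7\delta\sqrt n$ tiny pairs have $J_p\cap I\ne\emptyset$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
In both cases the configuration is regular with probability tending to one.
\end{lemma}
\begin{proof}
We show that the failure probability in the free case is at most $\exp(-c\log^2n)$. Conditioning on $\mathsf R_P$ multiplies it by at most $n+1$.

Place $r$ and $u$ on grids of mesh at most $n^{-3}$. If $r\in[r',r'']$ and $u\in[u',u'']$ for neighboring grid points, the pairs counted by $N(r,u)$ lie between the sets
\[
\{|y|\le r',\ |x|>r'',\ |x-y|\le u'\}\quad\text{and}\quad\{|y|\le r'',\ |x|>r',\ |x-y|\le u''\},
\]
whose mean counts differ by $O(1/n)$. The other counts are bracketed in the same way. It therefore suffices to treat polynomially many fixed sets, with a little room in the bounds.

Bernstein's inequality for binomial counts gives (R1), since a shell contains at most $3n\delta$ players of each team on average. The same inequality and a union bound show that, outside an event of the allowed probability, every ball of radius $3n^{-1/3}$ contains at most $\log^2n$ players.

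For a sum $S$ of independent variables in $[0,a]$ and $0<\beta\le1$, Bernstein's inequality also gives
\[
\PP(|S-\EE S|>\beta\,\EE S+z)\le2\exp(-\beta z/(3a)).
\]
Count the pursuer--evader pairs in a fixed subset of $\{|x-y|\le n^{-1/3}\}$. Given pursuer positions that obey the bound on balls, this count is a sum over evaders of independent variables in $[0,\log^2n]$. Its conditional mean is a sum over pursuers of independent variables in $[0,1]$. Applying the inequality to both sums, with $\beta=1/(4\log n)$ and $z=\log^5n$, proves (R2). It also proves (R4), where the mean is at most $6\delta\sqrt n$.

For (R3) we use the disjoint-copies argument of Erd\H os and Tetali \cite{et}. The expected number of triples that witness $N'(r,u)$ is at most $\lambda=16nu^3\bar N(r,u)$. Triples with no common player are independent. Hence $t$ disjoint triples exist with probability at most $\lambda^t/t!$, which is at most $e^{-t}$ for $t=\lceil e^2\lambda+\log^2n\rceil$. By the bound on balls, each player lies in at most $C\log^4n$ triples. A maximal disjoint family then shows that there are at most $Ct\log^4n$ triples in all.
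\end{proof}

\subsection{The Problem in One Shell}
In this subsection the configuration is regular. Each $o(1)$ is deterministic, and is uniform in the configuration, the shell and the load bound.

For a shell $I$ and a real $h>0$, define $\rho$ by $A(r_I)\rho^4=h$. Thus about $h$ pairs of length at most $\rho$ straddle each point of $I$. Put
\begin{equation}\label{eq:phi}
\Pi(I,h)=\frac{\delta r_I}{\rho}=\frac{\sqrt{3n}}2\,\delta r_I^{3/2}h^{-1/4},\qquad
\Phi(I,h)=\frac43h\,\Pi(I,h).
\end{equation}
Call $(I,h)$ \emph{admissible} if $r_I\ge n^{-1/15}$, $h\ge n^{1/3}$ and $n\rho^3\le\log^{-8}n$. In that case
\begin{equation}\label{eq:scales}
n^{-1/2}\le\rho\le n^{-1/3}=o(\delta),\quad \delta/r_I\le n^{-1/6},\quad
\Pi\ge cn^{1/60},\quad \Phi\ge cn^{3/20}\delta\sqrt n .
\end{equation}
By \eqref{eq:mean} and (R2), for $r\in I$ and $u\le\rho$,
\begin{equation}\label{eq:count}
N(r,u)\le h(u/\rho)^4+o(h),\qquad
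N(r,u)\ge h(u/\rho)^4-o(h)\quad\text{if }r\le1-\rho .
\end{equation}

A \emph{cover} of a set $Z$ in $M$ is a subset of $M$ whose intervals $J_p$ cover $Z$. Deleting a cover lowers the load on $Z$ by at least one. The next lemma shows that $\Phi$ is the best payoff in a shell, and that one unit of load can be freed at a cost of about $\Pi$.

\begin{lemma}\label{lem:shell}
Let $(I,h)$ be admissible.
\begin{enumerate}
\item[(a)] Some matching of players with radii in $I$ has load at most $h$ and payoff at least $(1-o(1))\Phi$.
\item[(b)] If $\ell_M\le h$ on $I$, then $v_I(M)\le(1+o(1))\Phi$.
\item[(c)] Fix a sequence $\zeta_n\to0$. Suppose that $\ell_M\le h$ on $I$, that $v_I(M)\ge(1-\zeta_n)\Phi$, and that $\ell_M\ge(1-\zeta_n)h$ on $Z\subset I$. Then $Z$ has a cover in $M$ of payoff at most $(1+o(1))\Pi$.
\end{enumerate}
The following holds for every shell $I$, without admissibility.
\begin{enumerate}
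\item[(d)] If $\ell_M\ge1$ on $Z\subset I$, then $Z$ has a cover in $M$ of payoff at most $2+9(r_I+\delta)\delta\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\rho'=(1-1/\log n)\rho$. Let $M$ consist of all capture pairs that have both radii in $I$, have $d_p\le\rho'$, and have no third player within $2\rho'$ of the pursuer. The last condition makes these pairs disjoint. By \eqref{eq:mean} and (R2), their load is at most
\[
\Big(1+\frac1{\log n}\Big)\Big(1+\frac\delta{r_I}\Big)^2\Big(1-\frac1{\log n}\Big)^4h+\log^6n\le h .
\]
By (R3) and admissibility, $N'(r,\rho')=o(h)$ on $I$. Let $r\in I$ be farther than $\rho$ from both ends of $I$. By \eqref{eq:count}, for every $u>0$, at least $h\min\{(u/\rho)^4,1\}-o(h)$ pairs of $M$ straddle $r$ and have $d_p\le u$. Writing $1/d_p=\int_{d_p}^\infty u^{-2}du$, we obtain
\[
\sum_{p\in M:\ r\in J_p}\frac1{d_p}\ge\frac h\rho\int_0^\infty\big(\min\{w^4,1\}-o(1)\big)_+\frac{dw}{w^2}=\Big(\frac43-o(1)\Big)\frac h\rho .
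\]
Insert this in \eqref{eq:energy} and use $\rho=o(\delta)$.

(b) Fix $\eps\in(0,1)$. Let $\psi(r)$ count the pairs outside $M$ that straddle $r$ and have $n^{-1/2}<d_p\le(1-\eps)\rho$. We use the bound $1/d_p\le1/\rho+(1/d_p-1/\rho)_+$. The sum of these positive parts over all non-tiny pairs straddling $r$ is at most $\int_{n^{-1/2}}^\rho N(r,u)u^{-2}du$. Each pair counted by $\psi(r)$ contributes at least $\eps/\rho$ to that sum. Hence \eqref{eq:mean} and (R2) give
\begin{equation}\label{eq:point}
\sum_{\substack{p\in M\text{ not tiny}\\ r\in J_p}}\frac1{d_p}
\le\frac{\ell_M(r)-\eps\psi(r)}\rho+\Big(1+\frac1{\log n}\Big)\frac{A(r)\rho^3}3+\sqrt n\log^6n .
\end{equation}
This inequality holds for every $r\in[0,1)$ and every $\rho\in[n^{-1/2},n^{-1/3}]$. Tiny pairs contribute at most $7\delta\sqrt n$ to $v_I(M)$, by (R4) and $v_p\le1$. Multiplying \eqref{eq:point} by $r$, integrating over $I$ and using \eqref{eq:scales}, we get
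\begin{equation}\label{eq:stable}
v_I(M)\le(1+o(1))\Phi-\frac{\eps r_I}\rho\int_I\psi(r)\,dr .
\end{equation}

(c) The hypothesis and \eqref{eq:stable} give $\int_I\psi=o(\delta h)$. Let
\[
M'=\{p\in M:d_p>(1-\eps)\rho\},\qquad\theta=1-(1-\eps)^4 .
\]
By the first bound in \eqref{eq:count}, the load of $M'$ on $Z$ is at least a number $t=(\theta-o(1))h$. For $r\in I$ with $r\le1-\rho$, both bounds in \eqref{eq:count} give
\[
\ell_{M'}(r)\le h-N(r,(1-\eps)\rho)+N(r,n^{-1/2})+\psi(r)\le(\theta+o(1))h+\psi(r).
\]
The rest of $I$ has length $o(\delta)$ and load at most $h$. Therefore
\[
v_I(M')\le\frac{r_I+\delta}{(1-\eps)\rho}\int_I\ell_{M'}\le\frac{(\theta+o(1))h}{1-\eps}\,\Pi .
\]

Give every pair of $M'$ the weight $1/t$. This is a fractional cover of $Z$. The incidence matrix of points and intervals on a line is totally unimodular \cite{schrijver}, so some cover $M''\subset M'$ satisfies
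\[
v_I(M'')\le \frac{v_I(M')}t\le\frac{1+o(1)}{1-\eps}\,\Pi .
\]
Take $M''$ minimal under inclusion. Two intervals that leave $I$ at the same end have nested intersections with $I$. Hence at most two members of $M''$ have $J_p\not\subset I$, and $v(M'')\le v_I(M'')+2$. Since $\Pi\to\infty$ and $\eps$ is arbitrary, (c) follows.

(d) Take a minimal cover. Again at most two of its intervals leave $I$. No point lies in three of its intervals, since one of the three would lie in the union of the others. The non-tiny members inside $I$ therefore have total payoff at most $2(r_I+\delta)\delta\sqrt n$. The tiny members inside $I$ have total payoff at most $7(r_I+\delta)\delta\sqrt n$, by (R4) and \eqref{eq:v}.
\end{proof}

\begin{lemma}\label{lem:F}
Fix $\eps\in(0,1/6)$. Uniformly over regular configurations and integers $0\le k\le n^{2/3-\eps}$,
\[
F(k)=\frac{2\sqrt n}{\sqrt3}\int_0^1r^{3/2}(s(r)+k)^{3/4}dr+o\big(\sqrt n\,H^{3/4}\big),\qquad H:=\sqrt n+\max s+k .
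\]
\end{lemma}
\begin{proof}
By (R1), $\max s\le2\sqrt n\log n$, and so $H\le2n^{2/3-\eps}$. Fix $\eta\in(0,1)$. For large $n$, we have $|s-s_I|\le\eta H$ on every shell, and $(I,h)$ is admissible whenever $r_I\ge\eta$ and $\eta H\le h\le2H$.

For the lower bound, apply Lemma \ref{lem:shell}(a) with $h=s_I+k-\eta H$ in each shell where $r_I\ge\eta$ and $h\ge\eta H$. The union of these matchings has load at most $s+k$, so Lemma \ref{lem:load} applies.

For the upper bound, let $\ell_M\le s+k$. Apply Lemma \ref{lem:shell}(b) with $h=s_I+k+\eta H$ in each shell with $r_I\ge\eta$. The other shells contribute at most $C\eta\sqrt nH^{3/4}$, by (R4) and by \eqref{eq:point} with $\rho=H^{1/4}/\sqrt n$.

By \eqref{eq:phi}, both bounds differ from the stated main term by at most $(C\eta^{3/4}+o(1))\sqrt nH^{3/4}$. Let $\eta\to0$.
\end{proof}

\subsection{Value and Critical Penalty}
\begin{theorem}[Limit laws]\label{thm:main}
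Let Assumption \ref{as:random} hold. In both the free and the winning case, the following convergences hold jointly in law:
\begin{align}
n^{-7/8}F(0)&\ \longrightarrow\ Y:=\frac{2^{11/8}}{3\sqrt3}\int_0^1t^{-1/6}\,\xi(t)^{3/4}\,dt,\label{eq:Y}\\
n^{-3/8}L_c&\ \longrightarrow\ X:=\frac1{2^{9/8}\sqrt3}\int_0^1t^{-1/6}\,\xi(t)^{-1/4}\,dt.\label{eq:X}
\end{align}
Both limits are almost surely positive and finite. In the winning case, $F(0)$ is the Value of the game.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:slack} and Skorokhod's representation, we may assume that $s(t^{1/3})/\sqrt{2n}\to\xi(t)$ uniformly, almost surely. We prove convergence in probability. By Lemma \ref{lem:regular}, we may restrict attention to regular configurations.

\emph{Step 1: the payoff and the lower bound on $L_c$.}
For fixed $u\ge0$ and $k=\lceil u\sqrt{2n}\rceil$, Lemma \ref{lem:F} and the substitution $t=r^3$ give
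\[
n^{-7/8}F(k)\to f(u):=\frac{2^{11/8}}{3\sqrt3}\int_0^1t^{-1/6}(\xi(t)+u)^{3/4}dt .
\]
The case $u=0$ is \eqref{eq:Y}. For $u>0$, concavity gives $L_c\ge(F(k)-F(0))/k$. After division by $n^{3/8}$, the right side tends to $(f(u)-f(0))/(\sqrt2\,u)$. This quotient increases to $X$ as $u\downarrow0$, by monotone convergence.

\emph{Step 2: freeing one unit of load.}
Let $M$ maximize $v(M)$ subject to $\ell_M\le s+1$, so that $v(M)=F(1)$. Put $Z=\{r:\ell_M(r)=s(r)+1\}$. Deleting a cover of $Z$ leaves load at most $s$. By Lemma \ref{lem:load}, $L_c$ is at most the payoff of any such cover. We cover $Z$ one shell at a time.

Call $I$ \emph{good} if $r_I\ge n^{-1/15}$ and $s_I\ge n^{2/5}$, and \emph{bad} otherwise. For a good shell put $h_-=s_I-\omega$ and $h=s_I+\omega+1$. Both numbers are $(1+o(1))s_I$. Both are admissible for $I$, because $s_I\le2\sqrt n\log n$ gives $n\rho^3\le Cn^{-1/40}\log n$.

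Remove from $M$ all pairs whose intervals meet $I$, and insert the matching of Lemma \ref{lem:shell}(a) for $(I,h_-)$. The result is a matching with load at most $s+1$. By optimality of $M$, the removed pairs have payoff at least $(1-o(1))\Phi(I,h)$. At most $2h$ of them straddle an endpoint of $I$, so their payoff is also at most $v_I(M)+2h$. By \eqref{eq:scales}, $h=o(\Phi(I,h))$. Hence
\[
v_I(M)\ge(1-o(1))\Phi(I,h).
\]
Moreover $\ell_M\le h$ on $I$, and $\ell_M\ge h_-$ on $Z\cap I$. Lemma \ref{lem:shell}(c) thus applies in every good shell. Using part (d) in the bad shells, we obtain
\begin{equation}\label{eq:Lupper}
L_c\le(1+o(1))\frac{\sqrt{3n}}2\sum_{I\text{ good}}\delta r_I^{3/2}s_I^{-1/4}
+\frac2\delta+9\sqrt n\sum_{I\text{ bad}}\delta(r_I+\delta).
\end{equation}

\emph{Step 3: shells with little slack.}
By \eqref{eq:tail}, the last sum in \eqref{eq:Lupper} has expectation at most
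\[
Cn^{-2/15}+Cn^{-1/5}\sum_{r_I\ge n^{-1/15}}\frac{\delta}{r_I^2(1-r_I)}\le Cn^{-2/15}.
\]
The last two terms of \eqref{eq:Lupper} therefore have expectation $O(n^{11/30})=o(n^{3/8})$.

Put $w(r)=r^3(1-r)$. Since $\min(1,z)\le z^{1/4}$, the bound \eqref{eq:tail} gives $\PP(s(r)<u\sqrt n)\le Cu^{1/2}w(r)^{-1/4}$ whenever $u\sqrt n\ge1$. Summing over dyadic ranges of $s(r)$ yields, for $\eta>0$,
\[
\EE\big[(s(r)/\sqrt n)^{-1/4};\ 1\le s(r)<\eta\sqrt{2n}\,\big]\le C\eta^{1/4}w(r)^{-1/4}.
\]
Hence the good shells with $s_I<\eta\sqrt{2n}$ contribute at most $C\eta^{1/4}n^{3/8}$ to \eqref{eq:Lupper} in expectation. The contribution of the other good shells, divided by $n^{3/8}$, is bounded by a Riemann sum that converges to
\[
\frac{\sqrt3}{2^{9/8}}\int_0^1r^{3/2}\max\{\xi(r^3),\eta\}^{-1/4}dr\le\min\{X,C\eta^{-1/4}\}.
\]
For fixed $\eta$, these bounds show that $n^{-3/8}L_c$ is tight. Step 1 then implies $X<\infty$ almost surely. Letting $\eta\to0$ gives the upper bound that matches Step 1, and proves \eqref{eq:X}. Finally, $X>0$ and $0<Y<\infty$ because $\xi$ is continuous and not identically zero.
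\end{proof}

\begin{remark}
The exponents can be read from \eqref{eq:phi}. The slack has order $\sqrt n$, so the useful pairs have length of order $n^{-3/8}$, well below the typical spacing $n^{-1/3}$. Each of them earns a payoff of order one. One unit of load across the ball accommodates about $n^{3/8}$ such pairs, and $\sqrt n$ units accommodate about $n^{7/8}$.
\end{remark}

\subsection{Penalties Below the Critical Value}
We use one result on classical random matching. For two independent samples $u_1,\dots,u_q$ and $u'_1,\dots,u'_q$ of uniform points on the unit sphere, with $q\ge2$,
\begin{equation}\label{eq:akt}
\EE\min_{\pi}\sum_{l=1}^q|u_l-u'_{\pi(l)}|^2\le C\log q,
\end{equation}
where $\pi$ runs over permutations. This is the bound of Ajtai, Koml\'os and Tusn\'ady \cite{akt}, in the version for closed surfaces that follows from \cite{ast}.

\begin{theorem}[Number of misses]\label{thm:sub}
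Let Assumption \ref{as:random} hold, in either case. Fix $\eps>0$, let $L=L_n$ be deterministic, and let $K$ be the number of misses of an optimal assignment.
\begin{enumerate}
\item[(i)] Let $1\le L\le n^{1/3-\eps}$ and $q=\lceil(n^3/L)^{1/4}\rceil$. With probability tending to one, $q/\log n\le K\le q\log^2n$, and the capture distances sum to $(3/4+o(1))n$.
\item[(ii)] If $n^{1/3+\eps}\le L=o(n^{3/8})$, then $KL^4/n^2\to9/625$ in probability.
\item[(iii)] If $L/n^{3/8}\to\infty$, then $K=D$ with probability tending to one.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (iii) follows from Lemma \ref{lem:concave} and Theorem \ref{thm:main}.

For (ii), put $k_0=9n^2/(625L^4)$. Then $k_0/\sqrt n\to\infty$ and $k_0\le n^{2/3-4\eps}$, while $\max s/\sqrt n$ is tight. For fixed $u>0$ and $k=\lceil uk_0\rceil$, Lemma \ref{lem:F} gives
\[
\frac{F(k)-Lk}{Lk_0}\to\frac43u^{3/4}-u\quad\text{in probability}.
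\]
The limit has its unique maximum at $u=1$. By concavity and Lemma \ref{lem:concave}, $(K-D)/k_0\to1$. Since $D\le\max s$, this proves (ii).

For (i), condition on radii that satisfy (R1). The directions of the players remain independent and uniform. For a capture pair $p=ij$, let $g_p=|x_i|-|y_j|$, and let $\vartheta_p$ be the distance between $x_i/|x_i|$ and $y_j/|y_j|$. Then $d_p^2=g_p^2+|x_i||y_j|\vartheta_p^2$ and $v_p=(|x_i|-g_p/2)g_p/d_p$. It follows that
\begin{equation}\label{eq:loss}
|x_i|\Big(1-\frac{g_p}{d_p}\Big)\le|x_i|-v_p\le\frac{g_p}2+\frac{\vartheta_p^2}{2g_p^2}.
\end{equation}
By Lemma \ref{lem:load} and (R1), every matching satisfies
\begin{equation}\label{eq:gaps}
\sum_{p\in M}g_p=\int_0^1\ell_M(r)\,dr\le n-|M|+\sqrt n\log n .
\end{equation}
Define the loss $\mathcal E(M)=\sum_i|x_i|-v(M)\ge0$. By Lemma \ref{lem:concave}, the capture pairs $M^\star$ of an optimal assignment minimize $\mathcal E(M)+L(n-|M|)$.

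Note that $n^{2/3}\le q\le n^{3/4}+1$. Sort each team by radius and cut it into layers of $q$ players, discarding the remainder. Match pursuer layer $l$ with evader layer $l+2$ so as to minimize $\sum\vartheta_p^2$. In each pair the rank of the evader exceeds that of the pursuer by more than $q$. So (R1) gives $|x_i|^3-|y_j|^3\ge q/(2n)$, and hence $g_p\ge q/(6n)$. At most $3q$ evaders are missed. By \eqref{eq:akt}--\eqref{eq:gaps}, the expected objective of this matching is at most
\[
5q+3Lq+C(n/q)^3\log n\le CLq\log n .
\]
By Markov's inequality, with probability tending to one,
\[
\mathcal E(M^\star)+LK\le Lq\log^2n=:\sigma n,
\]
and $\sigma\to0$ because $L\le n^{1/3-\eps}$. This proves the upper bound on $K$. It also proves the statement about capture distances, since (R1) gives $\sum_i|x_i|=(3/4+o(1))n$.

Suppose in addition that $K<q/\log n$, and put $\gamma=16q/(n\log n)$. By \eqref{eq:gaps}, at most $n/8$ pairs of $M^\star$ have $g_p>\gamma$. At most $n/8$ have $|x_i|-v_p>8\sigma$, and at most $(1/8+o(1))n$ have $|x_i|<1/2$. At least $n/2$ pairs remain. They satisfy $|y_j|\ge1/4$ and, by \eqref{eq:loss}, $g_p/d_p\ge1-16\sigma$. Hence they satisfy
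\begin{equation}\label{eq:rare}
g_p\le\gamma,\qquad\vartheta_p^2\le8(d_p^2-g_p^2)\le C\sigma\gamma^2 .
\end{equation}
By (R1), at most $4n^2\gamma$ capture pairs in the whole configuration have $g_p\le\gamma$. Also $\PP(\vartheta_p^2\le z)\le z/4$. The expected number of pairs satisfying \eqref{eq:rare} is thus at most $Cn^2\sigma\gamma^3\le Cn/\log n$. The probability that there are $n/2$ of them tends to zero, which proves the lower bound on $K$.
\end{proof}

\begin{remark}
Every matching satisfies $v(M)\le L^\star\le\sum_i|x_i|$. Part (i) therefore shows that $L^\star/n\to3/4$ in probability.
\end{remark}

\section{Numerical Illustrations}\label{sec:num}
The numbers below are evaluations of the formulas above. They do not come from simulation.

\begin{example}
Let $R=1$ and let all speed ratios equal $1/2$. By Theorem \ref{thm:upper}, $L=10/3$ is enough for teams of any size. Take the configuration of Theorem \ref{thm:sharp} with $m=6$ and $\theta=0.9$. The evader radii are $1$, $0.9$, $0.5$, $0.45$, $0.25$ and $0.225$. Capturing all six evaders gives $F(0)=7/12$, and conceding the innermost one gives $F(1)=3.1$. Six evaders thus already require $L_c\approx2.52$.
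\end{example}

\begin{example}
In the free case, $\PP(\xi(t)>z)=e^{-2z^2}$ for every $t$. The limits in Theorem \ref{thm:main} therefore have means
\[
\EE X=\frac{\sqrt3}5\,\Gamma(7/8)\approx0.377,\qquad
\EE Y=\frac4{5\sqrt3}\,\Gamma(11/8)\approx0.411 .
\]
\end{example}

\begin{example}
Take $L=n^\lambda$ in the winning case, where no miss is necessary. By Theorem \ref{thm:sub}, with probability tending to one,
\[
K=\begin{cases}
n^{(3-\lambda)/4+o(1)},&0\le\lambda<1/3,\\
n^{2-4\lambda+o(1)},&1/3<\lambda<3/8,\\
0,&\lambda>3/8.
\end{cases}
\]
With $L=1$ the program concedes about $n^{3/4}$ evaders, and the mean capture distance tends to $3/4$. When all evaders are captured, the mean capture distance has order $n^{-1/8}$. A perfect defense thus moves almost all captures close to the target.
\end{example}

\section{Conclusion and Future Work}\label{sec:conc}
We have measured the price of the last capture in the assignment problem of \cite{arb}. For evaders of a common speed and uniformly faster pursuers, it is bounded by an optimal constant multiple of the largest evader distance. For evenly matched teams placed uniformly in a ball, it has order $n^{3/8}$, and the Value in the pursuer winning region has order $n^{7/8}$.

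Several questions remain open. Theorem \ref{thm:sub}(i) has logarithmic gaps, and we have not found the constant in the number of misses when $L$ has order $n^{1/3}$. The passage from Theorem \ref{thm:upper} to Theorem \ref{thm:main}, as the speed ratio tends to one with $n$, is also not described. Finally, our estimates do not cover teams in which some evaders are faster than some pursuers, since their capture pairs are not determined by a single ordering.

\end{document}
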